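# Efficient Imitation Under Misspecification in One Taylor Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Espinosa-Dice, Choudhury, Sun and Swamy (2025) showed that inverse reinforcement learning with resets to expert states avoids compounding errors under *reward-agnostic policy completeness*, even if the learner cannot represent the expert. Their proof combines a regret decomposition, a mirror descent bound, the performance difference lemma and a guarantee for policy search. We give a half-page proof that imports none of these. It expands one function of one real variable to second order. The slope gives the misspecification and optimization errors, and the curvature, a difference of two variances, gives the reward term. For a suitable choice of the initial reward, which their algorithm leaves free, we obtain the theorem with its stated constant. The original argument loses a factor of $\sqrt2$ in the reward term.

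## 1 Introduction

A learner whose sensors or body differ from the expert's may be unable to copy the expert's actions. Espinosa-Dice et al. (2025), henceforth ECSS, study this *misspecified* setting through an algorithm called GUITAR. It alternates between reweighting candidate rewards and improving a policy from states that the expert visits. Their main result (ECSS, Theorem 4.3) bounds the imitation gap after $n$ iterations by

$$
V^{\pi_E}-V^{\bar\pi}\;\le\; H\epsilon_\Pi^{\rho_E}+H^2\epsilon+H\sqrt{\frac{\ln|\mathcal R|}{n}}. \tag{1}
$$

Here $H$ is the horizon, and the three terms account for:

1. *Misspecification*, through the completeness error $\epsilon_\Pi^{\rho_E}$.
2. *Policy optimization*, through the solver's accuracy $\epsilon$.
3. *Reward learning*, through the size of the reward class.

The existing proof treats the algorithm as a two-player game and imports a guarantee for each player. This leads us to ask:

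> *Can all three terms be read off a single elementary computation?*

They can. We track a soft maximum, over candidate rewards, of the learner's accumulated shortfall. An iteration played by the expert would leave this quantity unchanged. So each iteration replaces one copy of the expert by a learned policy, and it suffices to bound the cost of one replacement.

> **Contribution 1.** We prove (1) from the definitions, using one telescoping sum and one Taylor expansion. The complete proof is Appendix A.

The regret bound that ECSS invoke (their Lemma I.2) gives $\sqrt{2\ln|\mathcal R|/n}$, which is larger than the term in (1). Our expansion avoids this loss with no extra step.

> **Contribution 2.** We obtain the constant in (1) for every $n$, at the step size of ECSS, by specifying the initial reward. We also treat the uniform initial reward, for which (1) can fail at $n=1$.

We first place the argument among its predecessors.

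## 2 Related Work

**Reinforcement Learning.** Policy Search by Dynamic Programming (PSDP) is due to Bagnell et al. (2003). Krishnamurthy et al. (2025) review its guarantee under policy completeness and show that it can fail without that condition. Our telescoping sum is the performance difference identity of Kakade and Langford (2002), which we derive in place.

**Imitation Learning.** Syed and Schapire (2007) applied multiplicative weights over rewards to imitation, building on Freund and Schapire (1999). Zahavy et al. (2020) analyze apprenticeship learning as descent on a smooth objective, a viewpoint close to ours. Viano et al. (2026) handle unrealizable experts under a different assumption, with interactive access to the expert.

**Inverse Reinforcement Learning.** Expert resets in inverse RL come from Swamy et al. (2023). Ren et al. (2024) give a short reduction that assumes a no-regret reward player and a policy player that competes with the expert. The proof in ECSS instantiates this reduction. It is the simplest earlier route to a bound of the form (1) that we know, and we compare with it in Section 4.3.

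**Online Learning.** The exponential potential is classical (Cesa-Bianchi and Lugosi, 2006), and bounding its curvature by a variance is the usual proof of Hoeffding's (1963) lemma. Our initial reward amounts to the optimistic update of Rakhlin and Sridharan (2013), with the expert's return as a constant hint. Their regret bound, suitably centered, would also repair the constant. Replacing summands one at a time inside a soft maximum follows Lindeberg's method, as in Chatterjee (2005). Our contribution is to arrange these ideas into one direct computation.

## 3 Imitation with an Unrealizable Expert

**Notation.** Fix a Markov decision process with horizon $H$, and a class $\Pi$ of maps from states to action distributions. A policy $\pi=(\pi_1,\dots,\pi_H)\in\Pi^H$ uses one such map per step. For a reward $r$ with values in $[0,1]$, let $V_r^\pi$ be the expected return, which is linear in $r$. Let $Q^\pi_{r,h}(s,a)$ be the expected reward from step $h$ onward when $a$ is played at $s$ and $\pi$ is followed afterwards. We write $Q(s,\pi')$ for $\mathbb E_{a\sim\pi'(\cdot\mid s)}Q(s,a)$.

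**The Expert.** The expert $\pi_E$ need not belong to $\Pi^H$, and it need not be optimal. Its state distribution at step $h$ is $\rho_h$. As in Theorem 4.3 of ECSS, expert data is unlimited, so resets and expert returns are exact.

**The Reward Class.** ECSS take $\mathcal R$ to be convex. Their Lemma I.2 runs mirror descent over mixtures of a finite set and counts the elements of that set. Accordingly, $\mathcal R$ is the convex hull of a set $\mathcal R_0$ of $K$ rewards, and $|\mathcal R|$ in (1) means $K$. The true reward $r^\star$ lies in $\mathcal R$, and $V^\pi$ means $V^\pi_{r^\star}$.

## 4 Policy Complete Inverse RL by a Single Expansion

### 4.1 The Completeness Error

The completeness error measures how far the best member of $\Pi$ falls short of acting greedily on expert states.

**Definition 4.1** (Completeness Error; ECSS, Definitions 4.1 and 4.2). *Let*

$$
\epsilon_\Pi^{\rho_E}:=\sup_{\pi\in\Pi^H,\;r\in\mathcal R}\;\inf_{\pi'\in\Pi}\;\frac1H\sum_{h=1}^H\mathbb E_{s\sim\rho_h}\Big[\max_a Q^\pi_{r,h}(s,a)-Q^\pi_{r,h}(s,\pi')\Big].
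$$

ECSS write this with advantages, whose state-value terms cancel in the difference. They describe the outer supremum as covering all learned policies, although their display writes $\pi\in\Pi$. The learned policies lie in $\Pi^H$, and restricting the supremum to stationary policies would make (1) false (Example C.1). Our proof also works for the smaller error in which $\pi'$ may depend on $h$.

### 4.2 The Algorithm

Denote the per-step returns of the expert and of the $i$-th learned policy by

$$
x_E(r):=V_r^{\pi_E}/H,\qquad x_i(r):=V_r^{\pi_i}/H .
$$

Both lie in $[0,1]$.

> **Algorithm 1** GUITAR (ECSS), with step size $\eta>0$
>
> 1. Set $p_1(r)\propto e^{\eta x_E(r)}$ for $r\in\mathcal R_0$.
> 2. For $i=1,\dots,n$:
>    - Set $r_i=\sum_{r\in\mathcal R_0} p_i(r)\,r$.
>    - Compute $\pi_i$ by $\epsilon$-approximate PSDP with reward $r_i$ and resets $\rho_1,\dots,\rho_H$.
>    - Set $p_{i+1}(r)\propto p_i(r)\,e^{\eta(x_E(r)-x_i(r))}$.
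> 3. Let $\bar\pi$ draw $i$ uniformly at the start of an episode and then follow $\pi_i$.

**Policy Update.** For $h=H,\dots,1$, PSDP chooses $\pi_{i,h}\in\Pi$ to maximize the expected $Q$-value under $\rho_h$. In the normalization of ECSS (proof of their Lemma E.3), "$\epsilon$-approximate" means that each maximization is solved to within $H\epsilon$:

$$
\mathbb E_{s\sim\rho_h}\big[Q^{\pi_i}_{r_i,h}(s,\pi')-Q^{\pi_i}_{r_i,h}(s,\pi_{i,h})\big]\le H\epsilon
\qquad\text{for all }h\text{ and }\pi'\in\Pi. \tag{2}
$$

**Reward Update.** The update of $p_i$ is the entropic mirror descent step of ECSS in closed form. Their Algorithm 4 begins with an arbitrary policy $\pi_0$ and unspecified reward weights $p_0$. Taking $p_0(r)\propto e^{\eta x_0(r)}$ produces our $p_1$, so Algorithm 1 is an instance of theirs.

### 4.3 Does One Expansion Suffice?

**Theorem 4.2** (Imitation Gap of GUITAR). *For every $n\ge1$, $\eta>0$ and $r^\star\in\mathcal R$, Algorithm 1 satisfies*

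$$
V^{\pi_E}-V^{\bar\pi}\;\le\;H\epsilon_\Pi^{\rho_E}+H^2\epsilon+H\Big(\frac{\ln K}{\eta n}+\frac{\eta}{8}\Big).
$$

At the step size $\eta=\sqrt{2\ln K/n}$ of ECSS, the last term equals $\frac{5\sqrt2}{8}H\sqrt{\ln K/n}$. Since $5\sqrt2/8<1$, **this proves (1)**. If $K=1$, the step size has no effect on the algorithm, and we let $\eta\to0$. The choice $\eta=\sqrt{8\ln K/n}$ improves the constant to $1/\sqrt2$.

The proof, in Appendix A, expands the function

$$
f(t)=\ln\mathbb E_{r\sim p_i}e^{-t\,x_i(r)}-\ln\mathbb E_{r\sim p_i}e^{-t\,x_E(r)}. \tag{3}
$$

Its value at $t=\eta$ is exactly the change in the soft maximum during iteration $i$. Each term of the bound has a visible origin.

**Misspecification and Optimization Errors.** The slope $f'(0)$ is the learner's per-step shortfall under $r_i$. It is at most $\epsilon_\Pi^{\rho_E}+H\epsilon$.

**Reward Term.** The curvature $f''$ is a learner variance minus an expert variance, so it is at most $1/4$. This contributes $\eta/8$. The initial value of the soft maximum contributes $\ln K/(\eta n)$.

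The table shows what replaces each part of the earlier proof.

| Task | Ren et al. (2024) and ECSS | This proof |
|---|---|---|
| Reach the true reward | Regret decomposition | A positive term is at most the sum |
| Control reward updates | Imported mirror descent bound, resting on Bregman divergences and strong convexity | A variance on $[0,1]$ is at most $1/4$ |
| Control policy updates | Imported performance difference lemma and PSDP guarantee | One telescoping sum and the definitions |

## 5 Other Starting Points and Other Resets

### 5.1 What If the Initial Reward Is Uniform?

**Corollary 5.1** (Uniform Start). *If $p_1$ is uniform, Theorem 4.2 holds with $\eta/8$ replaced by $\min\{\eta/8+1/n,\ \eta/2\}$.*

Take $\eta=\sqrt{2\ln K/n}$. The second option gives the reward term $H\sqrt{2\ln K/n}$ for every $n$, which is what the argument of ECSS establishes. The first option gives (1) itself once $n\ln K\ge75$. Some restriction is necessary, because (1) can fail from a uniform start (Example C.2).

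### 5.2 What If the Data Is Finite or Offline?

Only the bound on the slope involves the reset distribution, so the proof extends easily.

**Corollary 5.2** (General Resets). *Run Algorithm 1 with $x_E$ replaced by a sample average $\hat x_E$ such that $|\hat x_E-x_E|\le\Delta$ on $\mathcal R_0$. Suppose that (2) holds with reset distributions $\nu_h$ in place of $\rho_h$, where $\rho_h\le C\nu_h$ for all $h$. Define $\epsilon^\nu_\Pi$ as in Definition 4.1, using $\nu_h$. Then*

$$
V^{\pi_E}-V^{\bar\pi}\le C\big(H\epsilon_\Pi^{\nu}+H^2\epsilon\big)+2H\Delta+H\Big(\frac{\ln K}{\eta n}+\frac\eta8\Big).
$$

Here $\epsilon$ is measured under $\nu_h$, so it includes any generalization error of PSDP. This differs from the supplementary finite-sample bound of ECSS (their Theorem E.5), which measures accuracy on the sampled states only. We do not claim that bound, and Example C.3 shows that it fails as printed.

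## 6 Discussion

With one candidate reward, (1) is a guarantee for PSDP. With horizon one, it is a guarantee for multiplicative weights in a game. Any proof must cover both cases, and ours spends one derivative on each. The argument is specific to the entropic update used in the theorem. The reduction of Ren et al. (2024) remains the appropriate tool for an arbitrary no-regret reward player.

## A Proof of Theorem 4.2

*Proof.* Put $\alpha=\epsilon_\Pi^{\rho_E}+H\epsilon$ and

$$
W_i=\sum_{r\in\mathcal R_0}\exp\Big(\eta\sum_{j=1}^{i}\big(x_E(r)-x_j(r)\big)\Big),\qquad W_0=K.
$$

Fix $i$. The weight $p_i(r)$ is proportional to the $r$-th term of $W_{i-1}$ times $e^{\eta x_E(r)}$. Hence the function

$$
f(t)=\ln\mathbb E_{r\sim p_i}e^{-t\,x_i(r)}-\ln\mathbb E_{r\sim p_i}e^{-t\,x_E(r)}
$$

satisfies $f(0)=0$ and $f(\eta)=\ln(W_i/W_{i-1})$.

**Slope.** By linearity in the reward, $Hf'(0)=V_{r_i}^{\pi_E}-V_{r_i}^{\pi_i}$. Write $Q_h=Q^{\pi_i}_{r_i,h}$. Starting from $\pi_i$, hand steps $1,\dots,H$ to the expert one at a time. When step $h$ is handed over, its state has law $\rho_h$ and later steps still follow $\pi_i$. Summing the changes in return gives

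$$
\begin{aligned}
Hf'(0)&=\sum_{h=1}^H\mathbb E_{s\sim\rho_h}\big[Q_h(s,\pi_E)-Q_h(s,\pi_{i,h})\big]\\
&\le\sum_{h=1}^H\mathbb E_{s\sim\rho_h}\big[\max_aQ_h(s,a)-Q_h(s,\pi_{i,h})\big]\\
&\le\inf_{\pi'\in\Pi}\sum_{h=1}^H\mathbb E_{s\sim\rho_h}\big[\max_aQ_h(s,a)-Q_h(s,\pi')\big]+H^2\epsilon\;\le\;H\alpha .
\end{aligned}\tag{4}
$$

The last two inequalities are (2) and Definition 4.1.

**Curvature.** The second derivative of $\ln\mathbb E e^{-tX}$ is the variance of $X$ under the law reweighted by $e^{-tX}$. If $X\in[0,1]$, this variance lies in $[0,1/4]$, because $|X-1/2|\le1/2$. Thus $f''\le1/4$.

Taylor's theorem now gives $\ln(W_i/W_{i-1})\le\eta\alpha+\eta^2/8$. Each term of $W_n$ is at most $W_n$, so for every $r\in\mathcal R_0$,

$$
\frac{\eta n}{H}\big(V_r^{\pi_E}-V_r^{\bar\pi}\big)\;\le\;\ln W_n\;\le\;\ln K+n\Big(\eta\alpha+\frac{\eta^2}{8}\Big).
$$

The left side is linear in $r$, so the bound also holds at $r^\star\in\mathcal R$. Multiply by $H/(\eta n)$. ∎

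## B Proofs of Section 5

### B.1 Proof of Corollary 5.1

*Proof.* Now $p_i(r)$ is proportional to the $r$-th term of $W_{i-1}$.

For the first option, multiply the $r$-th term of every $W_i$ by $e^{-\eta x_E(r)}\in[e^{-\eta},1]$. This restores the relation between $p_i$ and $W_{i-1}$ used in Appendix A, so the bound on $\ln(W_i/W_{i-1})$ is unchanged. We still have $W_0\le K$, and each term of $W_n$ shrinks by a factor of at most $e^{\eta}$. The final bound therefore grows by at most $H/n$.

For the second option, keep the original $W_i$ and use $f(t)=\ln\mathbb E_{r\sim p_i}e^{t(x_E(r)-x_i(r))}$. Again $f(0)=0$ and $f(\eta)=\ln(W_i/W_{i-1})$, and the slope is given by (4). Since $|x_E-x_i|\le1$, we have $f''\le1$, which gives $\eta/2$ in place of $\eta/8$. ∎

### B.2 Proof of Corollary 5.2

*Proof.* Follow Appendix A with $\hat x_E$, which is also linear in $r$ and takes values in $[0,1]$. The replacement changes the slope by at most $\Delta$. The integrand in the second line of (4) is nonnegative, so we may replace $\rho_h$ there by $C\nu_h$. Hence $f'(0)\le C(\epsilon_\Pi^\nu+H\epsilon)+\Delta$. Returning from $\hat x_E$ to $x_E$ in the final bound costs a further $H\Delta$. ∎

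## C Examples

These examples explain the conventions above and play no part in the proof. In each, the actions are $0$ and $1$, and PSDP is exact ($\epsilon=0$).

**Example C.1** (Completeness must cover non-stationary policies). Let $H=3$ and $K=1$, and let $\Pi$ consist of the action distributions that ignore the state. The first state is $u_0$ or $u_1$ with equal probability, and pays nothing. At $u_b$ the expert plays $b$ and enters a path that pays $1/2$ at each of steps 2 and 3. The other action enters a second path, which pays the chosen action $a$ at step 2 and $1-a$ at step 3.

Both paths are worth $1$ to every stationary policy. So all actions tie at expert states, and the completeness error over stationary policies is zero. Yet PSDP may choose action $1$ at step 3 and action $0$ at step 2, which makes the second path worthless. Every member of $\Pi$ enters that path with probability $1/2$. The gap is $1/2$, while (1) under the stationary reading would give $0$.

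**Example C.2** (The initial reward matters). Take one state and $H=n=1$, and let $\Pi$ contain all policies, so that $\epsilon_\Pi^{\rho_E}=0$. Let $\mathcal R_0$ consist of the indicators of the two actions. The expert plays $1$, and $r^\star$ is the indicator of $1$. A uniform start gives $r_1\equiv1/2$, so PSDP may return action $0$. The gap is then $1>\sqrt{\ln2}$.

**Example C.3** (Accuracy on sampled states is insufficient). Let $H=K=1$ and $r^\star(s,a)=a$, with the state uniform on $1000$ points. Let $\Pi$ be the convex hull of all deterministic policies, so that every completeness error is zero. Both the expert and the offline policy play $1$, and each supplies $100$ samples. At failure probability $\delta=1/e$, Theorem E.5 of ECSS bounds the gap by $\sqrt{\ln(1/\delta)/100}=0.1$. But PSDP may play $0$ at every unsampled state, which gives a gap of at least $0.8$ for every sample.
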